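# SEMIGROUPS OF CONVEX BIFUNCTIONS: AN OSGOOD TEST FOR DUALITY AND AN EXACT CRITERION FOR REGULARITY

Claude

*Autonomous unpublished manuscript*

## Abstract.

Rockafellar proved that a regular convex bifunction $F$ from $\mathbb R^n$ to $\mathbb R^n$ generates a semigroup of regular convex bifunctions, whose polars form the semigroup generated by the dual of $F$. Both conclusions are extended here to larger classes of closed proper convex $F$. If $\operatorname{dom}F=\mathbb R^n$, the polarity formula holds for all parameter values under a divergence condition on the lengths of feasible implicit Euler steps. This condition allows arbitrarily fast growth of the velocities. It ensures that feasible arcs of every duration start from every point, and for $n=1$ it is also necessary for that property. The bifunctions whose semigroups consist entirely of regular bifunctions are characterized, in every dimension, by a test on two convex cones. They need not be regular themselves.

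## 1. Introduction.

A convex bifunction $F$ from $\mathbb R^n$ to $\mathbb R^n$ is specified by its graph function $L(x,v)=(Fx)(v)$, an extended-real-valued convex function on $\mathbb R^n\times\mathbb R^n$. We call $F$ *closed proper* if $L$ is lower semicontinuous, never $-\infty$, and not identically $+\infty$. The projections of $\operatorname{dom}L=\{L<+\infty\}$ on the two factors are denoted by $\operatorname{dom}F$ and $\operatorname{rge}F$. An *arc* is an absolutely continuous function on a compact interval.

Rockafellar [11] showed that the convex bifunctions

$$(E_F^{(\tau)}a)(b)=\inf\Big\{\int_0^\tau L(x,\dot x)\,dt\ \Big|\ x \text{ an arc},\ x(0)=a,\ x(\tau)=b\Big\},\qquad \tau>0, \tag{1.1}$$

form a semigroup under inf-multiplication. The *polar* of a bifunction $E$ is given by

$$(E^\#c)(d)=\sup_{a,b}\{b\cdot d-a\cdot c-(Ea)(b)\}, \tag{1.2}$$

and the *dual* of $F$ is the bifunction $G$ with graph function

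$$M(p,w)=\sup_{x,v}\{x\cdot w+p\cdot v-L(x,v)\}. \tag{1.3}$$

If $F$ is closed proper, then so is $G$, and $F$ is the dual of $G$. We shall rely on the following local result, in which $F$ need not be closed.

**THEOREM A** [11, Theorem 3]. *Let $F$ be convex with $\operatorname{dom}F=\mathbb R^n$. There is an "escape time" $T\in(0,+\infty]$ such that $\operatorname{dom}E_F^{(\tau)}\ne\emptyset$ exactly when $\tau<T$. For $0<\tau<T$ one has*

$$E_F^{(\tau)\#}=E_G^{(\tau)}. \tag{1.4}$$

For closed proper $F$, the recession functions of $L$ and $M$ are, by [10, Theorem 13.3],

$$\hat L(y,z)=\sup_{(p,w)\in\operatorname{dom}M}\{z\cdot p+y\cdot w\},\qquad \hat M(q,r)=\sup_{(x,v)\in\operatorname{dom}L}\{r\cdot x+q\cdot v\}. \tag{1.5}$$

Their domains are convex cones, not necessarily closed:

$$P=\operatorname{dom}\hat L,\qquad Q=\operatorname{dom}\hat M .$$

We call a closed proper convex $F$ *semiregular* if $\operatorname{dom}F=\operatorname{dom}G=\mathbb R^n$. By (1.5), this means that neither $P$ nor $Q$ contains a nonzero vector whose first component is zero.

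In [11], a closed proper convex $F$ is called *regular* if $\operatorname{cl}P$ contains no such vector and the recession cone of $\operatorname{cl}\operatorname{dom}L$ projects onto the first factor. By polarity, the second requirement says that $\operatorname{cl}Q$ contains no such vector. Thus $F$ is regular if and only if there is a constant $k$ with

$$|z|\le k|y|\ \text{ for }(y,z)\in P,\qquad |r|\le k|q|\ \text{ for }(q,r)\in Q. \tag{1.6}$$

The main result of [11], Theorem 5, states that if $F$ is regular, then $E_F^{(\tau)}$ is regular and (1.4) holds for every $\tau>0$.

Regularity is a linear growth condition, and in that form it remains the standing hypothesis of the convex Hamilton–Jacobi theory of Rockafellar and Wolenski [12]; see also [6]. The duality theories of Pennanen and Perkkiö [9] and of Hermosilla and Wolenski [7] admit state constraints and jumps. There, however, the existence of suitable feasible arcs on the given interval is among the hypotheses.

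Our aim is to find out how much of regularity each of the two conclusions requires. Let $F$ be closed proper convex. In section 3 we assume $\operatorname{dom}F=\mathbb R^n$ and replace growth bounds by the solvability of

$$a=x-hv,\qquad (x,v)\in\operatorname{dom}L. \tag{1.7}$$

No estimate on the solution $(x,v)$ is needed. If (1.7) is solvable for all $a$ at a single $h\neq0$, then (1.4) holds for all $\tau$ (Theorem 1). It also holds for all $\tau$, with $\operatorname{dom}E_F^{(\tau)}=\mathbb R^n$, if the admissible $h>0$ shrink slowly enough as $a$ tends to infinity (Theorem 2). The required rate is expressed by a divergent integral and cannot be improved (Theorem 3).

In section 4 we give a necessary and sufficient condition for all the $E_F^{(\tau)}$ to be regular. We also show that the set of $\tau$ at which $E_F^{(\tau)}$ is regular is always empty or a half-line (Theorem 5). This result contains [11, Theorem 5].

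Several ideas used below have earlier sources. Divergent integrals as tests for global existence go back to Osgood and Wintner [13]. Solvability of (1.7) is a range condition like that of Crandall and Liggett [4], but here it is not accompanied by accretivity. Lyubich [8] deduced uniqueness for linear Cauchy problems from the behavior of the resolvent on a real ray, and the proof of Theorem 2 is a uniqueness argument in that spirit. The study of a convex differential inclusion through its adjoint follows Aubin, Frankowska and Olech [2].

## 2. Adjoint arcs.

From now on $F$ is closed proper convex. An arc $q$ will be called an *adjoint arc of $F$* if $\int\hat M(q,\dot q)\,dt<+\infty$. The function $\gamma=\max\{0,\hat M(q,\dot q)\}$ is then summable, and for almost every $t$,

$$x\cdot\dot q(t)+v\cdot q(t)\le\gamma(t)\qquad\text{for all }(x,v)\in\operatorname{dom}L. \tag{2.1}$$

The adjoint arcs of $G$ are, correspondingly, the arcs $y$ with $\int\hat L(y,\dot y)\,dt<+\infty$. All the integrands here have affine minorants, so finiteness of the integrals is preserved under restriction and concatenation of arcs.

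We write $F^-$ for the bifunction with graph function $L(x,-v)$. Reversing time gives

$$(E_{F^-}^{(\tau)}a)(b)=(E_F^{(\tau)}b)(a).$$

The adjoint arcs of $F^-$ on $[0,\tau]$ are the arcs $-q(\tau-t)$, where $q$ is an adjoint arc of $F$.

For any bifunction $E$, put

$$s_E(c,d)=\sup\{b\cdot d-a\cdot c\mid (Ea)(b)<+\infty\}. \tag{2.2}$$

**LEMMA 1.** *Let $\operatorname{dom}F=\mathbb R^n$, $0<\tau<T$ and $E=E_F^{(\tau)}$. Then $s_E(c,d)<+\infty$ if and only if $F$ has an adjoint arc on $[0,\tau]$ with $q(0)=c$ and $q(\tau)=d$.*

PROOF. Let $F_0$ have the indicator of $\operatorname{dom}L$ as its graph function, and put $E_0=E_{F_0}^{(\tau)}$. The dual of $F_0$ has graph function $\hat M$, and the escape time of $F_0$ is at least $T$. By Theorem A,

$$s_{E_0}(c,d)=\inf\Big\{\int_0^\tau\hat M(q,\dot q)\,dt\ \Big|\ q(0)=c,\ q(\tau)=d\Big\}.$$

It remains to prove $s_E=s_{E_0}$. For this we show that any arc $x_0$ with $(x_0,\dot x_0)\in\operatorname{dom}L$ almost everywhere is a uniform limit of arcs along which $L$ is bounded above. The construction is modeled on the lemma in [11, §2].

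Take a simplex containing all points within distance $1$ of $x_0([0,\tau])$. Lift its vertices to $\operatorname{dom}L$ and interpolate. This gives an affine map $\varphi$, with linear part $A$, and a constant $\beta$ such that $L(x,\varphi(x))\le\beta$ on the simplex. Set

$$f=\varphi(x_0)-\dot x_0,\qquad Z_j=\{t\mid L(x_0(t),\dot x_0(t))>j\}.$$

Let $e$ be the solution, with $e(0)=0$, of

$$\dot e=Ae+f\ \text{ on }Z_j,\qquad \dot e=Ae+|e|f\ \text{ off }Z_j .$$

The right side is Lipschitz in $e$ with a summable constant, so $e$ exists on $[0,\tau]$. Gronwall's inequality gives

$$\max|e|\le\exp\Big(\tau\|A\|+\int_0^\tau|f|\,dt\Big)\int_{Z_j}|f|\,dt,$$

which tends to $0$ as $j\to\infty$. Suppose $\max|e|\le1$, and let $x=x_0+e$. On $Z_j$ we have $\dot x=\varphi(x)$. Off $Z_j$ we have

$$(x,\dot x)=(1-|e|)(x_0,\dot x_0)+|e|\,(u,\varphi(u)),\qquad u=x_0+e/|e|,$$

the last term being omitted where $e=0$. By convexity, $L(x,\dot x)\le\max\{j,\beta\}$ almost everywhere. ∎

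If $\operatorname{dom}E_F^{(\tau)}=\mathbb R^n$ for one $\tau$, then concatenation and restriction of arcs give the same for every $\tau$. Lemma 1 identifies the obstruction to this property.

**COROLLARY.** *Let $\operatorname{dom}F=\mathbb R^n$ and $\operatorname{dom}E_F^{(\tau)}\neq\mathbb R^n$. Then $F$ has an adjoint arc on $[0,\tau]$ with $q(0)\ne0$ and $q(\tau)=0$.*

PROOF. Take $0<\sigma<\min\{\tau,T\}$ and $E=E_F^{(\sigma)}$. The convex set $\operatorname{dom}E$ is not $\mathbb R^n$, so $s_E(c,0)<+\infty$ for some $c\ne0$. Apply Lemma 1 on $[0,\sigma]$ and extend the resulting arc by zero. ∎

**LEMMA 2.** *The bifunction $E_F^{(\tau)}$ is semiregular if and only if*

$$\operatorname{dom}E_F^{(\tau)}=\mathbb R^n=\operatorname{rge}E_G^{(\tau)}. \tag{2.3}$$

*If this is true for one $\tau>0$, it is true for all. In that case $F$ is semiregular and*

$$E_F^{(\tau)\#}=E_G^{(\tau)},\qquad E_G^{(\tau)\#}=E_F^{(\tau)}\qquad\text{for all }\tau>0. \tag{2.4}$$

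PROOF. The dual of a bifunction $E$ has graph function $(d,c)\mapsto(E^\#(-c))(d)$. Hence a closed proper convex $E$ is semiregular exactly when $\operatorname{dom}E=\mathbb R^n=\operatorname{rge}E^\#$.

Since $\operatorname{dom}E_F^{(\tau)}\subset\operatorname{cl}\operatorname{dom}F$, the first equation in (2.3) implies $\operatorname{dom}F=\mathbb R^n$. That equation passes from one $\tau$ to all, so Theorem A gives the first formula in (2.4). In particular, semiregularity of $E_F^{(\tau)}$ implies (2.3).

In the same way, the second equation in (2.3) passes to all $\tau$, and it implies $\operatorname{dom}G=\mathbb R^n$ and the second formula in (2.4). Under (2.3), therefore, $E_F^{(\tau)}$ and $E_G^{(\tau)}$ are polar to each other and neither is identically $+\infty$. Both are then closed proper, and $E_F^{(\tau)}$ is semiregular. ∎

## 3. Duality for all values of the parameter.

For real $h$, let

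$$S_F(h)=\{x-hv\mid (x,v)\in\operatorname{dom}L\}. \tag{3.1}$$

This is the convex set of points from which an implicit Euler step of length $h$ can be taken. Note that $S_F(0)=\operatorname{dom}F$.

If $a\mapsto c\cdot a$ is bounded above on $S_F(h)$, then $(-hc,c)\in Q$. The second inequality in (1.6) therefore implies

$$S_F(h)=\mathbb R^n\qquad\text{whenever }k|h|<1. \tag{3.2}$$

One such value of $h$ already suffices for duality.

**THEOREM 1.** *Let $F$ be closed proper convex with $\operatorname{dom}F=\mathbb R^n$. If $S_F(h)=\mathbb R^n$ for some $h\ne0$, then $T=+\infty$, and (1.4) holds for all $\tau>0$.*

PROOF. Suppose $\operatorname{dom}E_F^{(\tau)}=\emptyset$. Fix $(x_0,v_0)\in\operatorname{dom}L$, and define a bifunction $F_1$ on $\mathbb R^{n+1}$ by

$$(F_1(x,\xi))(v,\eta)=\begin{cases}L(x,v+\xi v_0)&\text{if }\eta=0,\\+\infty&\text{if }\eta\ne0.\end{cases}$$

It is closed proper convex with full domain. Its escape time is infinite, as the constant arc $(x_0,1)$ shows.

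Let $E=E_{F_1}^{(\tau)}$. The values of $\xi$ on $\operatorname{dom}E$ form an interval containing $1$ but not $0$, so $s_E((0,1),(0,0))\le0$. By Lemma 1, $F_1$ has an adjoint arc $(q,\zeta)$ from $(0,1)$ to $(0,0)$. Formula (1.5), written for $F_1$, shows that $q$ is an adjoint arc of $F$ and that $\dot\zeta=v_0\cdot q$. Thus

$$q(0)=q(\tau)=0,\qquad q\not\equiv0. \tag{3.3}$$

Put $\lambda=1/h$. For each $a$ there is a point $x_a$ with $(x_a,\lambda x_a-a)\in\operatorname{dom}L$. With $\gamma$ as in (2.1), define

$$p_0=e^{\lambda t}q,\quad \gamma_0=e^{\lambda t}\gamma,\quad p_{j+1}(t)=\int_0^tp_j\,ds,\quad\gamma_{j+1}(t)=\int_0^t\gamma_j\,ds .$$

We claim that, for every $j$, one has $p_j(0)=p_j(\tau)=0$ and

$$x_a\cdot\dot p_j-a\cdot p_j\le\gamma_j\quad\text{almost everywhere, for every }a. \tag{3.4}$$

For $j=0$ this follows from (2.1) and (3.3). If it holds for $j$, integration over $[0,t]$ gives

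$$x_a\cdot p_j(t)-a\cdot p_{j+1}(t)\le\gamma_{j+1}(t)\qquad\text{for all }t,$$

which is (3.4) for $j+1$. At $t=\tau$ the term containing $x_a$ vanishes. Since $a$ is arbitrary, $p_{j+1}(\tau)=0$. This proves the claim.

Consequently $\int_0^\tau(\tau-t)^jp_0(t)\,dt=0$ for all $j\ge0$. The Weierstrass approximation theorem gives $p_0\equiv0$, contrary to (3.3). Hence $T=+\infty$, and Theorem A applies. ∎

Next we let the step length depend on the starting point. Assuming $\operatorname{dom}F=\mathbb R^n$, put

$$\theta_F(a,\varepsilon)=\sup\{h\in[0,\varepsilon]\mid a\in S_F(h)\}.$$

This is a Borel function of $a$, because $\operatorname{dom}L$ is $\sigma$-compact. We say that $F$ satisfies the *Osgood condition* if

$$\int_1^\infty\theta_F(\rho a,\varepsilon)\,\frac{d\rho}{\rho}=+\infty\qquad\text{for every unit vector }a\text{ and every }\varepsilon>0. \tag{3.5}$$

The condition holds if $S_F(h)=\mathbb R^n$ for a sequence of values $h\downarrow0$. In particular, by (3.2), it holds for $F$, $F^-$, $G$ and $G^-$ when $F$ is regular.

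It also holds under a growth bound of Wintner's type. Suppose that each $x$ admits $v$ with $(x,v)\in\operatorname{dom}L$ and $|v|\le\omega(|x|)$, where $\omega$ is positive and nondecreasing and $\int_1^\infty(\rho+\omega(\rho))^{-1}d\rho=+\infty$. If $0\le h\le\rho/\omega(3\rho)$, the choice $x=3\rho c$ shows that the support function of $S_F(h)$ is at least $2\rho$ at every unit vector $c$. Hence $\theta_F(\rho a,\varepsilon)\ge\min\{\varepsilon,\rho/\omega(3\rho)\}$, and (3.5) follows. Example 3 below shows that (3.5) implies no growth bound at all.

**THEOREM 2.** *Let $F$ be closed proper convex with $\operatorname{dom}F=\mathbb R^n$. If $F$ satisfies the Osgood condition, then*

$$\operatorname{dom}E_F^{(\tau)}=\mathbb R^n\quad\text{and}\quad E_F^{(\tau)\#}=E_G^{(\tau)}\qquad\text{for all }\tau>0 .$$

The hypothesis gives no control of the point reached by an Euler step, so we do not try to iterate the steps. Instead we show that a nonzero adjoint arc cannot reach the origin. Each Euler step will bound the growth of one linear function of such an arc. The difficulty is that this linear function changes with the step length, and the next lemma deals with that.

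**LEMMA 3.** *Let $W$ be a Euclidean space of dimension $d\ge1$, and let $0<\delta\le1$. Let $p:[0,2\delta]\to W$ be an arc with $p(0)=0$ and $|p|\le1$, such that $p([0,s])$ spans $W$ for every $s\in(0,2\delta]$. Let $\gamma\ge0$ satisfy $\int_0^{2\delta}\gamma\,dt\le1$. Then there exist $\lambda_0\ge1$, $R_0>0$ and a measurable function $m\ge0$ with*

$$\int_0^\infty m(R)\,\frac{dR}{R}<+\infty \tag{3.6}$$

*having the following property. If $\lambda\ge\lambda_0$, $R\ge R_0$, and some unit vector $u\in W$ satisfies*

$$u\cdot\dot p\le\lambda\,u\cdot p+e^{-R}\gamma\qquad\text{almost everywhere}, \tag{3.7}$$

*then $1/\lambda\le4m(R)/R$.*

PROOF. For $0\le s\le\delta$, consider the quadratic form

$$\Gamma_s(u)=\int_0^s(u\cdot p(t))^2\,dt .$$

Its eigenvalues $\alpha_1(s)\le\dots\le\alpha_d(s)$ are continuous and nondecreasing in $s$, and they lie in $(0,1]$ for $s>0$. The sets

$$J_i(R)=\{s\in[0,\delta]\mid e^{-2R}\le\alpha_i(s)\le e^{-R/d}\}$$

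are closed intervals, possibly empty. Let $m(R)$ be the sum of their lengths.

For fixed $s>0$, one has $s\in J_i(R)$ exactly when $\nu/2\le R\le d\nu$, where $\nu=-\log\alpha_i(s)$. By Fubini's theorem, the integral in (3.6) is therefore at most $d\delta\log(2d)$. By bounded convergence, $m(R)\to0$ as $R\to\infty$.

Assume (3.7), and suppose first that $R\le\lambda\delta$. Put $\phi=u\cdot p$, and extend $\phi$ and $\gamma$ by zero to negative arguments. Integration of (3.7) gives

$$\phi(t)\le e^{\lambda(t-s)}\big(\phi(s)+e^{-R}\big),\qquad s\le t\le2\delta. \tag{3.8}$$

Taking $t=2\delta$, we obtain $\phi(s)\ge-e^{-\lambda\delta}-e^{-R}\ge-2e^{-R}$ for $s\le\delta$. Together with (3.8), this yields

$$|\phi(t)|\le e^{\lambda h}\big(|\phi(t-h)|+2e^{-R}\big),\qquad t\le\delta,\ h\ge0 .$$

Square this inequality and integrate over $[0,s]$, with $h=s-s'$. For the function $g(s)=\log(\Gamma_s(u)+e^{-2R})$, the result is

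$$g(s)-g(s')\le2\lambda(s-s')+\log9,\qquad0\le s'\le s\le\delta. \tag{3.9}$$

A second estimate comes from a standard comparison of determinants (used, for instance, in [1]). If $A\le B$ are positive definite forms, then $B(u)/A(u)\le\det B/\det A$. Indeed, the eigenvalues of $B$ relative to $A$ are all at least $1$, so the largest is at most their product. With $g_i(s)=\log(\alpha_i(s)+e^{-2R})$, it follows that

$$g(s)-g(s')\le\sum_{i=1}^d\big(g_i(s)-g_i(s')\big),\qquad 0\le s'\le s\le\delta. \tag{3.10}$$

The union of the $J_i(R)$ consists of at most $d$ disjoint intervals, of total length at most $m(R)$. By (3.9), the total increase of $g$ over these intervals is at most $2\lambda m(R)+d\log9$.

On the complementary intervals we use (3.10). For fixed $i$, each of them lies either in $\{\alpha_i<e^{-2R}\}$ or in $\{\alpha_i>e^{-R/d}\}$. The monotone function $g_i$ increases by at most $\log2$ on the first set, and by at most $R/d+\log2$ on the second. The complementary intervals thus contribute at most $R+d\log4$. Therefore

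$$2R+\log\alpha_1(\delta)\le g(\delta)-g(0)\le2\lambda m(R)+R+d\log36 .$$

Choose $R_0\ge2\big(d\log36-\log\alpha_1(\delta)\big)$ so large that $m(R)<\delta/4$ for all $R\ge R_0$. We have shown that (3.7) implies

$$R\le4\lambda m(R)\qquad\text{if }R_0\le R\le\lambda\delta. \tag{3.11}$$

Finally, put $\lambda_0=R_0/\delta$ and let $\lambda\ge\lambda_0$. If (3.7) held with some $R>\lambda\delta$, it would also hold with $R=\lambda\delta$. Then (3.11) would give $m(\lambda\delta)\ge\delta/4$, contrary to the choice of $R_0$. So the restriction $R\le\lambda\delta$ is automatically satisfied. ∎

PROOF OF THEOREM 2. By Theorem A, only the assertion about domains needs proof. Suppose it fails. The corollary to Lemma 1 provides an adjoint arc $q$ with $q(0)\ne0$ and a first zero $t_0>0$. Put $p(s)=q(t_0-s)$.

The span of $p([0,s])$ is nondecreasing in $s$. It therefore equals a fixed subspace $W\ne\{0\}$ for all $s$ in some interval $(0,2\delta]$, where $\delta\le1$. Let $\gamma=\max\{0,\hat M(p,-\dot p)\}$. After multiplying $p$ by a positive constant, we may assume that $|p|\le1$ and $\int_0^{2\delta}\gamma\,ds\le1$. Let $\Sigma$ be the set of $s\in(0,2\delta)$ at which $\dot p$ exists and $\gamma$ is finite. It has full measure, and

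$$v\cdot p(s)-x\cdot\dot p(s)\le\gamma(s)\qquad\text{for }s\in\Sigma,\ (x,v)\in\operatorname{dom}L. \tag{3.12}$$

We first show that $p$ stays in a half-space of $W$. Let $\Phi\subset Q\cap(W\times W)$ be the convex cone generated by the pairs $(p(s),-\dot p(s))$, $s\in\Sigma$. Suppose that its projection on the first factor were all of $W$. Given $(c,r_1)$ and $(c,r_2)$ in $\Phi$, we could choose $(-c,r')\in\Phi$ and obtain $(0,r_i+r')\in Q$. Since $\operatorname{dom}F=\mathbb R^n$, this forces $r_1=r_2=-r'$. So $\Phi$ would be the graph of an additive, positively homogeneous map on $W$, that is, of a linear map. Then $p$ would solve a linear homogeneous differential equation with $p(0)=0$, which is impossible.

The projection of $\Phi$ is thus a convex cone which spans $W$ but differs from $W$. Hence there are a unit vector $a_0\in W$ and a point $s_0\in\Sigma$ with

$$a_0\cdot p(s)\ge0\ \text{ for all }s\in\Sigma,\qquad a_0\cdot p(s_0)>0. \tag{3.13}$$

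Take $\lambda_0$, $R_0$ and $m$ from Lemma 3, and put $\varepsilon=1/\lambda_0$. Suppose that $-\rho a_0\in S_F(h)$, where $\rho>0$ and $0<h\le\varepsilon$, and let $\lambda=1/h$. Then $(x,\lambda x+\lambda\rho a_0)\in\operatorname{dom}L$ for some $x$. If $y$ is the orthogonal projection of $-x$ on $W$, inequality (3.12) becomes

$$y\cdot\dot p-\lambda\,y\cdot p+\lambda\rho\,a_0\cdot p\le\gamma\qquad\text{on }\Sigma. \tag{3.14}$$

Evaluating at $s_0$ and dividing by $\lambda\ge1$, we find

$$\rho\,a_0\cdot p(s_0)\le|y|\,\big(1+|\dot p(s_0)|\big)+\gamma(s_0).$$

So there are positive constants $\kappa$ and $\rho_0$, independent of $h$, such that $|y|\ge\kappa\rho$ whenever $\rho\ge\rho_0$. For such $\rho$, (3.13) and (3.14) show that $u=y/|y|$ satisfies (3.7) with $R=\log(\kappa\rho)$. If also $R\ge R_0$, Lemma 3 gives $h\le4m(R)/R$. Taking the supremum over $h$, we obtain, for all large $\rho$,

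$$\theta_F(-\rho a_0,\varepsilon)\le4m(R)/R,\qquad R=\log(\kappa\rho).$$

Since $d\rho/\rho=dR$, it follows from (3.6) that the integral in (3.5) converges for $a=-a_0$. This contradicts the hypothesis. ∎

The next theorem shows in what sense the test is sharp. We do not claim that (3.5) is necessary when $n\ge2$.

**THEOREM 3.** (a) *Let $n=1$, and let $F$ be closed proper convex. If $\operatorname{dom}E_F^{(\tau)}=\mathbb R$ for some $\tau>0$, then $\operatorname{dom}F=\mathbb R$ and $F$ satisfies the Osgood condition.*

(b) *Let $n\ge1$, and let $\eta:[0,\infty)\to(0,\infty)$ be nonincreasing with $\int_1^\infty\eta(\rho)\,d\rho/\rho<+\infty$. There is a closed proper convex $F$ with $\operatorname{dom}F=\mathbb R^n$ such that, for each $\varepsilon>0$,*

$$\theta_F(\rho a,\varepsilon)\ge\eta(\rho)\qquad\text{for all unit vectors }a\text{ and all large }\rho,$$

*while $T<+\infty$ and (1.4) fails for every $\tau\ge T$.*

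PROOF. (a) As in Lemma 2, $\operatorname{dom}F=\mathbb R$. By reflection it is enough to treat $a=1$. The convex function

$$f(x)=\inf\{v\mid(x,v)\in\operatorname{dom}L\}$$

is finite everywhere or identically $-\infty$. Put $\omega=1+\max\{f,0\}$.

For large $\rho$ and $0\le h\le\varepsilon$, the interval $S_F(h)$ contains a point below $\rho$, obtained from a fixed element of $\operatorname{dom}L$. If moreover $h\le\rho/\omega(2\rho)$, it contains a point at least as large as $\rho$, obtained from $x=2\rho$. Hence

$$\theta_F(\rho,\varepsilon)/\rho\ge\min\{\varepsilon/\rho,\ 1/\omega(2\rho)\}. \tag{3.15}$$

If $f(x)/x$ is bounded above as $x\to+\infty$, this gives (3.5). Otherwise $f(x)/x\to+\infty$. An arc on $[0,\tau]$ with $\dot x\ge f(x)$ and large $x(0)$ then satisfies $\tau\le\int_{x(0)}^\infty dx/f(x)$. Such arcs exist for every $x(0)$, so this integral diverges. Again (3.15) gives (3.5).

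(b) Let $L$ be the indicator of $\{(x,v)\mid v_1\ge f(x_1)\}$, where $f$ is the finite convex function

$$f(\xi)=1+\int_0^{|\xi|/4}\frac{ds}{\eta(s)} .$$

We have $\eta(\rho)\to0$, and $f(2\rho)\le\rho/\eta(\rho)$ for large $\rho$. Taking $x_1=2\rho$ shows that $S_F(\eta(\rho))$ then contains the half-space $\{a\mid a_1\le\rho\}$. This proves the bound on $\theta_F$.

On the other hand, $f(\xi)\ge|\xi|/(8\eta(|\xi|/8))$, so

$$T\le\int_{-\infty}^\infty\frac{d\xi}{f(\xi)}<+\infty .$$

For $\tau\ge T$, the left side of (1.4) is identically $-\infty$. But $M(p,w)=+\infty$ when $p_1>0$, so $(E_G^{(\tau)}c)(d)=+\infty$ when $c_1>0$. ∎

Applying Theorem 2 on both sides gives the counterpart of [11, Theorem 5] for semiregular bifunctions.

**THEOREM 4.** *Let $F$ be semiregular, and let $F$ and $G^-$ satisfy the Osgood condition. Then $E_F^{(\tau)}$ is semiregular for every $\tau>0$, and the reciprocal formulas (2.4) hold. Conversely, if $n=1$, $F$ is closed proper convex and some $E_F^{(\tau)}$ is semiregular, then $F$ satisfies these hypotheses.*

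PROOF. Theorem 2, applied to $F$ and to $G^-$, gives (2.3), so Lemma 2 applies. The converse follows from Lemma 2 and Theorem 3(a). ∎

The duality of value functions, proved in [12] in the regular case, extends as well.

**COROLLARY.** *Let $F$ be semiregular, and let $F$ and $G$ satisfy the Osgood condition. For every closed proper convex function $g$ on $\mathbb R^n$ and every $\tau>0$, the functions*

$$b\mapsto\inf_a\{g(a)+(E_F^{(\tau)}a)(b)\},\qquad d\mapsto\inf_c\{g^*(c)+(E_G^{(\tau)}c)(d)\}$$

*are conjugate to each other.*

PROOF. By Theorem 2, $E_F^{(\tau)}$ and $E_G^{(\tau)}$ have full domains and are polar to each other, hence closed proper. Let $L_\tau$ be the graph function of $E_F^{(\tau)}$. The set $\operatorname{ri}\operatorname{dom}L_\tau$ projects onto the first factor, so it meets $(\operatorname{ri}\operatorname{dom}g)\times\mathbb R^n$. By [10, Theorem 16.4], the conjugate of $g(a)+L_\tau(a,b)$ at $(0,d)$ equals $\inf_c\{g^*(c)+L_\tau^*(-c,d)\}$. This says that the second function is the conjugate of the first. The other half is symmetric. ∎

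## 4. The case of regular semigroups.

Let $K\subset\mathbb R^n\times\mathbb R^n$ be a convex cone containing the origin. Define subspaces by

$$V_0=\mathbb R^n,\qquad V_{j+1}=\operatorname{span}\{y\mid(y,z)\in K\text{ for some }z\in V_j\}. \tag{4.1}$$

They decrease, so $V_{n+1}=V_n$. Put $V=V_n$ and $K_*=\{(y,z)\in K\mid z\in V\}$. Then $K_*\subset V\times V$, and the projection of $K_*$ on the first factor spans $V$. We associate with $K$ the two closed convex cones

$$D(K)=\operatorname{cl}\{y\mid(y,z)\in K_*\text{ for some }z\},\qquad N(K)=\{z\mid(0,z)\in\operatorname{cl}K_*\}. \tag{4.2}$$

One may think of $D(K)$ as the available states, and of $N(K)$ as the directions of arbitrarily fast motion. For a subspace $K$, the sequence (4.1) is Wong's [14]. Conditions on the intersection of a cone of states with the velocities at the origin occur in the eigenvector theory of convex processes [5].

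We can now state the main result on regularity.

**THEOREM 5.** *Let $F$ be closed proper convex, and let $I$ be the set of $\tau>0$ for which $E_F^{(\tau)}$ is regular.*

(a) *The set $I$ is either empty or an interval unbounded above. In the latter case $F$ is semiregular and the formulas (2.4) hold for all $\tau>0$.*

(b) *One has $I=(0,+\infty)$ if and only if $F$ is semiregular and*

$$D(P)\cap N(P)=\{0\},\qquad D(Q)\cap(-N(Q))=\{0\}. \tag{4.3}$$

If $F$ is regular, then $N(P)=N(Q)=\{0\}$, and we recover [11, Theorem 5]. The proof rests on a lemma about positively homogeneous integrands.

**LEMMA 4.** *Let $\ell$ be a closed proper positively homogeneous convex function on $\mathbb R^n\times\mathbb R^n$, and let $K=\operatorname{dom}\ell$. Call an arc $y$ admissible if $\int\ell(y,\dot y)\,dt<+\infty$. Let $I(\ell)$ be the set of $\tau>0$ for which there is a constant $k$ such that*

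$$|y(\tau)|\le k|y(0)|\qquad\text{for all admissible arcs on }[0,\tau]. \tag{4.4}$$

(i) *If $\tau\in I(\ell)$ and $\sigma>\tau$, then $\sigma\in I(\ell)$.*

(ii) *One has $I(\ell)=(0,+\infty)$ if and only if $D(K)\cap N(K)=\{0\}$.*

PROOF. Admissibility is preserved by nonnegative linear combinations, translation in time, restriction and concatenation.

(i) By iteration we may assume $\sigma\le2\tau$. Among the admissible arcs on $[0,\sigma]$, choose $y_1,\dots,y_m$ whose values at $\tau$ form a basis for the span of all such values. Put $u=\sum y_i$.

Let $y$ be admissible on $[0,\sigma]$. Write $y(\tau)=\sum\alpha_iy_i(\tau)$, and let $\beta=\max|\alpha_i|$, with $\beta=0$ if $m=0$. By (4.4), $\beta\le k_1|y(0)|$ for a constant $k_1$ independent of $y$. The arc

$$\tilde y=y+\sum(\beta-\alpha_i)y_i$$

is admissible and satisfies $\tilde y(\tau)=\beta u(\tau)$. Following $\beta u$ on $[\sigma-\tau,\tau]$ and $\tilde y$ on $[\tau,\sigma]$, we obtain an admissible arc of duration $\tau$. Hence $|\tilde y(\sigma)|\le k\beta|u(\sigma-\tau)|$, and so

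$$|y(\sigma)|\le k_1\Big(k|u(\sigma-\tau)|+2\sum|y_i(\sigma)|\Big)|y(0)| .$$

(ii) Let $y$ be admissible. If $y(t)\in V_j$ for all $t$, then $\dot y(t)\in V_j$ almost everywhere. Then $y(t)\in V_{j+1}$ almost everywhere, and hence everywhere. By induction, $(y,\dot y)\in K_*$ almost everywhere, and $y(t)\in D(K)$ for all $t$.

Suppose $D(K)\cap N(K)=\{0\}$. We may assume $D(K)\ne\{0\}$. For each unit vector $c\in D(K)$, the point $(0,c)$ can be separated from $\operatorname{cl}K_*$. That is, there are vectors $u$ and $p$ with $p\cdot c>1$ and $p\cdot z\le u\cdot y$ for all $(y,z)\in K_*$. By compactness, finitely many such pairs $(u_i,p_i)$ give

$$|c|\le\max_ip_i\cdot c\qquad\text{for all }c\in D(K).$$

Along an admissible arc we have $p_i\cdot\dot y\le|u_i|\,|y|$. Therefore

$$|y(t)|\le\max_i|p_i|\,|y(0)|+\max_i|u_i|\int_0^t|y(s)|\,ds .$$

Gronwall's inequality yields (4.4) for every $\tau$.

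Conversely, suppose $0\ne w\in D(K)\cap N(K)$. Let $\Omega=\operatorname{ri}D(K)$. This set is open in $V$, and it is the projection of $\operatorname{ri}K_*$ [10, Theorem 6.6].

There is a smooth map $\varphi:\Omega\to V$ whose graph lies in $\operatorname{ri}K_*$. Near a given point, an affine map of this kind is obtained by lifting the vertices of a small surrounding simplex to $\operatorname{ri}K_*$. The local maps can be combined by a partition of unity, because $\operatorname{ri}K_*$ is convex.

Since $(0,w)\in\operatorname{cl}K_*$, we have $(y,\varphi(y)+\mu w)\in\operatorname{ri}K_*$ for all $y\in\Omega$ and $\mu\ge0$. Moreover, $\ell$ is finite and continuous relative to $\operatorname{ri}K_*$ [10, Theorem 10.1]. Thus every solution in $\Omega$ of

$$\dot y=\varphi(y)+\mu w \tag{4.5}$$

on a compact interval is admissible.

Let $y_0$ be a solution with $\mu=0$ on some interval $[0,\tau]$. Fix $\beta>0$. For large $\mu$, follow $y_0$ until time $\tau-\beta/\mu$, and then continue by (4.5). In the variable $s=\beta+\mu(t-\tau)$, the second part satisfies

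$$dy/ds=w+\varphi(y)/\mu,\qquad0\le s\le\beta,$$

and its initial value tends to $y_0(\tau)$ as $\mu\to\infty$. The limiting solution $y_0(\tau)+sw$ stays in $\Omega$, because $w\in D(K)$. By continuous dependence, the continuation exists up to time $\tau$ for large $\mu$, and its endpoint tends to $y_0(\tau)+\beta w$.

All these admissible arcs start at $y_0(0)$, and $\beta$ is arbitrary. Hence $\tau\notin I(\ell)$. ∎

PROOF OF THEOREM 5. We claim that $\tau\in I$ if and only if $F$ is semiregular and there is a constant $k$ such that

$$|q(0)|\le k|q(\tau)|,\qquad|y(\tau)|\le k|y(0)| \tag{4.6}$$

for all adjoint arcs $q$ of $F$ and $y$ of $G$ on $[0,\tau]$.

Either side of this equivalence implies that $E=E_F^{(\tau)}$ is semiregular. This is clear if $\tau\in I$. If $F$ is semiregular and (4.6) holds, then the corollary to Lemma 1, applied to $F$ and to $G^-$, gives (2.3), and Lemma 2 applies.

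We may therefore assume that $E$ is semiregular. By Lemma 2, $F$ is then semiregular, the escape times of $F$ and $G$ are infinite, and $E^\#=E_G^{(\tau)}$. By (1.5), the cones $P$ and $Q$ belonging to the bifunction $E$ are

$$\{(a,b)\mid s_{E^\#}(a,b)<+\infty\}\qquad\text{and}\qquad\{(d,-c)\mid s_E(c,d)<+\infty\}.$$

By Lemma 1, applied to $G$ and to $F$, these cones consist of the pairs $(y(0),y(\tau))$ and $(q(\tau),-q(0))$, respectively. Condition (1.6) for $E$ is thus exactly (4.6), which proves the claim.

Put $\ell(q,r)=\hat M(q,-r)$. The claim says that $I$ is empty unless $F$ is semiregular, and that in the semiregular case

$$I=I(\hat L)\cap I(\ell).$$

Part (a) now follows from Lemma 4(i) and Lemma 2. Since $D(\operatorname{dom}\ell)=D(Q)$ and $N(\operatorname{dom}\ell)=-N(Q)$, part (b) follows from Lemma 4(ii). ∎

We close with four examples, in none of which $F$ is regular. In each, $L(x,v)=\tfrac12|v|^2$ on a closed convex set $C$ that projects onto the first factor, and $L=+\infty$ elsewhere. Then $z=0$ for all $(y,z)\in P$. Hence $F$ is semiregular, the adjoint arcs of $G$ are constant, and $G$ and $G^-$ satisfy the Osgood condition. Only the conditions involving $Q$ and $S_F$ have to be examined.

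**EXAMPLE 1.** Let $n=1$ and $C=\{v\ge e^{-x}\}$. Then

$$Q=\{q<0,\ r\le0\}\cup\{(0,0)\},$$

so $D(Q)=N(Q)=(-\infty,0]$. Condition (4.3) holds, and every $E_F^{(\tau)}$ is regular. The converse of [11, Theorem 5] thus fails already on the line.

**EXAMPLE 2.** Let $n=3$ and $C=\{v_1\ge x_2^2,\ v_2=x_3\}$. The cone $Q$ is described by $r_1=q_3=0$ and $r_3=-q_2$, together with either $q_1<0$ or $q_1=r_2=0$. Here $V_1=\{q_3=0\}$, and $V=V_2$ is the first coordinate axis. Hence $N(Q)=\{0\}$, and every $E_F^{(\tau)}$ is regular. If (4.2) were formed with $Q$ in place of $Q_*$, both cones would contain the second coordinate axis. So the reduction (4.1) cannot be omitted.

**EXAMPLE 3.** Let $n=2$ and $C=\{v_1\ge f(x_2),\ v_2=0\}$, where $f$ is any finite convex function with $f(\xi)/|\xi|\to+\infty$ as $|\xi|\to\infty$. Then $S_F(h)=\mathbb R^2$ for every $h$, so Theorem 4 and its corollary apply however fast $f$ grows. On the other hand, $(-1,q_2)$ is an adjoint arc for every continuously differentiable $q_2$. Thus (4.6) fails for all $\tau$, and $I=\emptyset$.

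**EXAMPLE 4.** Let $n=3$ and $C=\{v_1\ge x_3^2-x_2,\ v_2=x_1,\ v_3=0\}$, a variant of the oscillator with a one-signed control (cf. [3]). Adjoint arcs of $F$ satisfy

$$\dot q_1=-q_2,\qquad\dot q_2=q_1,\qquad q_1\le0 .$$

The integrand $\hat M$ equals $\dot q_3^2/(4|q_1|)$ where $q_1<0$, and it forces $\dot q_3=0$ where $q_1=0$.

If $\tau>\pi$, then $q_1\equiv q_2\equiv0$ and $q_3$ is constant, so (4.6) holds. If $\tau\le\pi$, one may take $q_1=-\sin t$, $q_2=\cos t$, and any smooth $q_3$ that is constant near each endpoint, so (4.6) fails. Hence $I=(\pi,+\infty)$, and the half-line in Theorem 5(a) can begin at a positive time.
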